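\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Ps}{\mathbb P_\star}
\newcommand{\Es}{\mathbb E_\star}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\bU}{\mathbf U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\title[The Solution Set of Random $K$-SAT in Total Variation]{Total Variation Thresholds for the Solution Set of Random $K$-SAT with Logarithmic Width}
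\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study the entire solution set of random $K$-SAT on $N$ variables. We assume that $\log_2N-O(1)\le K=O(\log N)$ and that the expected number $\lambda$ of solutions is bounded away from zero and at most polynomial in $N$. The solution set is asymptotically indistinguishable, in total variation, from a set of independent uniform points if and only if $\lambda N2^{-K}\to0$. For $\lambda\to\infty$, the distance is $1-\exp(-\lambda N2^{-K-1})+o(1)$. Replacing the points by independent random subcubes extends the approximation exactly to the range $\lambda K\sqrt N\,2^{-K}\to0$, and we determine the distance throughout this second transition. For fixed $\delta>0$ and $\lambda\le2^KN^{-\delta}$, the solution components are still asymptotically an independent sample from those of a slightly shorter formula; this fails for $\lambda\ge2^KN^{\delta}$. The main tool is a general theorem that deduces joint independence of the points missed by a random covering from correlation bounds of fixed order.
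\end{abstract}
\maketitle

\section{Introduction}
How many solutions can a random formula have before its solution set reveals that it came from a formula? When the width exceeds $\log_2N$ by a diverging amount and the expected number of solutions is bounded, the count is asymptotically Poisson, as it would be if assignments survived independently. A count, however, retains little information about a set. We allow an observer to see every solution and to apply any test, and we let the number of solutions grow.

For a formula of logarithmic width $K$ on $N$ variables, with $\lambda$ expected solutions, the answer depends on two parameters:
\[
 \lambda N2^{-K}\qquad\text{and}\qquad \lambda K\sqrt N\,2^{-K}.
\]
The first measures the number of adjacent pairs of solutions. The second measures a small bias shared by all solutions. We show that these are the first two obstructions to independence, and we compute the total variation distance that each produces.

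\subsection{Background and related work}
The satisfiability transition for growing width was located by Frieze and Wormald~\cite{FW} and, under a weaker width condition, by Liu, Gao, and Xu~\cite{LGX}. Coja-Oghlan and Frieze~\cite{CF} obtained a Poisson limit for the solution count in the window of bounded mean. The closest work is that of Liu and Zhao~\cite{LZ}, motivated in part by the solution-blocking construction of Fang et al.~\cite{FLL}. For a mean tending to a positive constant, they prove that the count is asymptotically Poisson exactly when $N2^{-K}\to0$. At the boundary they find a cube of solutions around a conditioned solution. Zhao~\cite{Zhao} studies isolation and nearest-neighbor distances at logarithmic width, including the regime of exponentially many solutions. To our knowledge, the law of the whole set has not been determined for a growing mean.

The Stein--Chen method used in~\cite{LZ} has a version for point processes~\cite{BHJ}. Its error term sums covariances over all pairs of assignments, and in the Poissonized model of~\cite{LZ} this sum has order at least $\lambda^2N2^{-K}$. That argument therefore stops at the square root of the threshold proved here.

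Our second reference model is a version of the random subcube model, which Mora and Zdeborov\'a~\cite{MZ} studied as a toy model for constraint satisfaction. We identify when it describes logarithmic-width $K$-SAT in total variation. The bias that ends this description is the tendency of solutions to follow the majority of literal occurrences, emphasized by Achlioptas and Peres~\cite{AP}. The first transition has an analogue for the late points of random walk on a torus, studied by Miller and Sousi~\cite{MS} and by Pr\'evost, Rodriguez, and Sousi~\cite{PRS}.

\subsection{Results and proof strategy}
All results on formulas assume $\log_2N-O(1)\le K=O(\log N)$, with $\lambda$ bounded away from zero and at most polynomial. The solutions look like independent points exactly when $\lambda=o(2^K/N)$. They look like a union of independent subcubes exactly when $\lambda=o(2^K/(K\sqrt N))$. A conditional form of independence lasts until $\lambda=2^KN^{o(1)}$.

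The difficulty is that specifying the solution set requires every other assignment to be excluded, an event whose probability is exponentially small in $\lambda$. We handle it by splitting off the last $O(K2^K)$ clauses. Section~\ref{sec:cover} proves a covering theorem by expanding the law of the uncovered set around a product measure. Correlations enter this expansion through their squares, which removes the square-root loss. Section~\ref{sec:geometry} deduces that the last clauses select components of the shorter formula independently. Its shell and local cube estimates adapt those of~\cite{LZ}.

The problem then becomes one about independent samples from a much larger solution set. Section~\ref{sec:plant} compares sampling with planting, as in~\cite{AC}, but with polynomially many planted assignments. The likelihood ratio is governed by two quadratic statistics, found by the projection method used for counting problems in~\cite{Janson}. Section~\ref{sec:thresholds} converts their Gaussian limits into the total variation formulas.

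\section{Model and main results}\label{sec:model}
\subsection{The ensemble and the reference sets}
Assignments are points of $\{-1,1\}^N$. A \emph{face} of dimension $d$ is a subcube with $N-d$ fixed coordinates. A random clause has a uniform support $J\subseteq[N]$ of size $K$ and uniform signs. We identify it with the face $C$ of assignments that falsify it. We also encode it by the vector $c\in\{-1,0,1\}^N$ that records the fixed coordinates of $C$ and vanishes off $J$.

The formula $F$ has $M$ independent clauses $C_1,\dots,C_M$, and its solution set $\cS$ is the complement of their union. Put
\[
 p=2^{-K},\qquad q=1-p,\qquad a=Np,\qquad \lambda=2^Nq^M,\qquad v=Kp\ln2.
\]
These quantities depend on $N$, which tends to infinity along any sequence. We assume
\begin{equation}\label{eq:range}
 \log_2N-O(1)\le K=O(\log N),\qquad 1/\lambda=O(1),\qquad \lambda\le N^{O(1)}.
\end{equation}
In particular $a=O(1)$. The total variation distance between the laws of two random objects is denoted by $\TV$, and $\Phi$ is the standard normal distribution function.

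\begin{definition}
The \emph{independent point set} $\cI_\lambda$ contains each assignment independently with probability $\lambda2^{-N}$. The \emph{independent cube set} $\cC_\lambda$ is the union of a Poisson process of faces in which each face of dimension $d$ has intensity $\lambda2^{-N}p^dq^{N-d}$.
\end{definition}

Equivalently, $\cC_\lambda$ is a union of $\Poi(\lambda(1-p/2)^N)$ independent faces. Each coordinate of each face is independently free with probability $p/(2-p)$, and otherwise has a uniform sign. Two such faces are within Hamming distance one with exponentially small probability. Hence, for polynomial $\lambda$, these faces are the components of $\cC_\lambda$ with high probability. Components always refer to Hamming adjacency.

For a set $\mathcal A$ of assignments, let $\mathcal A^{[\varepsilon]}$ be obtained by retaining each component independently with probability $\varepsilon$. Let $m$ be the least integer with $q^m\le p^4$, and put
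\[
 \pi=q^m,\qquad M_0=M-m,\qquad n=\lambda/\pi.
\]
The \emph{shorter formula} $F_0$ consists of the first $M_0$ clauses. Write $\cS_0$ for its solution set and $X_0=|\cS_0|$, so that $\E X_0=n$. By~\eqref{eq:range},
\begin{equation}\label{eq:sizes}
 mp=O(K),\qquad M_0p=N\ln2+O(K),\qquad 1/n=O(p^4),\qquad n\le N^{O(1)}.
\end{equation}

\subsection{Statements}
\begin{theorem}[Independent points]\label{thm:points}
Under~\eqref{eq:range}, $\TV(\cS,\cI_\lambda)\to0$ if and only if $\lambda a\to0$. If also $\lambda\to\infty$, then
\[
 \TV(\cS,\cI_\lambda)=1-e^{-\lambda a/2}+o(1).
\]
\end{theorem}

\begin{theorem}[Independent cubes]\label{thm:cubes}
Assume~\eqref{eq:range}, and put
\[
 \omega=\frac{\ln2}{\sqrt2}\,e^{-a/2}\,\lambda K\sqrt N\,2^{-K}.
\]
Then
\[
 \TV(\cS,\cC_\lambda)=2\Phi(\omega/2)-1+o(1).
\]
In particular, this distance tends to zero if and only if $\lambda K\sqrt N\,2^{-K}\to0$.
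\end{theorem}

\begin{theorem}[Independent survival]\label{thm:survival}
Assume~\eqref{eq:range} and fix $\delta>0$. Then
\[
 \TV\bigl((F_0,\cS),(F_0,\cS_0^{[\pi]})\bigr)\longrightarrow
 \begin{cases}
 0,&\text{if }\lambda\le2^KN^{-\delta},\\
 1,&\text{if }\lambda\ge2^KN^{\delta}.
 \end{cases}
\]
\end{theorem}

These results rest on the following statement, whose parameters need not come from a formula. It requires exact one-point probabilities, but only upper bounds on higher correlations.

\begin{theorem}[Uncovered sets]\label{thm:cover}
Fix an integer $k\ge2$. For each $N$, let $B_1,\dots,B_m$ be independent copies of a random subset $B$ of a finite set $A$. Suppose that $p\to0$ and
\begin{equation}\label{eq:corr}
 \PP(x\in B)=p\quad(x\in A),\qquad
 \PP(V\subseteq B)\le(2p)^{|V|}\quad(V\subseteq A,\ |V|\le k).
\end{equation}
Put $\pi=(1-p)^m$. Suppose that $\pi\le p$ and that some $r\ge\max\{1,\pi|A|\}$ satisfies
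\begin{equation}\label{eq:covercond}
 rmp^2\to0,\qquad mr(rp)^{k/2}\to0.
\end{equation}
Then $Y=A\setminus\bigcup_tB_t$ is at total variation distance $o(1)$ from the subset containing each point of $A$ independently with probability $\pi$.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.25\textwidth}>{\raggedright\arraybackslash}p{.33\textwidth}>{\raggedright\arraybackslash}p{.33\textwidth}@{}}
\toprule
Expected count & Description of $\cS$ & What ends the description\\\midrule
$\lambda=o(2^K/N)$ & Independent points & An adjacent pair\\[3pt]
$\lambda=o(2^K/(K\sqrt N))$ & Independent subcubes & A common bias\\[3pt]
$\lambda\le2^KN^{-\delta}$ & Independently retained components of $\cS_0$ & The entropy of the last clauses\\\bottomrule
\end{tabular}
\caption{Three descriptions in total variation under~\eqref{eq:range}. The first two ranges are exact; the third is sharp up to a factor $N^{o(1)}$.}
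\end{table}

\section{Uncovered sets under bounded correlations}\label{sec:cover}
This section proves Theorem~\ref{thm:cover}. Put $q=1-p$. Since $\pi\le p$, we have $mp\to\infty$, and hence $rp\to0$. Fix a small constant $\delta>0$, put $j_0=\lfloor r/\delta\rfloor$, and take $N$ large in terms of $\delta$.

Call $B$ \emph{large} if $\pi|B|>\sqrt{rp}$. A large set has more than $p^{-1/2}\ge2k$ points. Its $k$th falling factorial is therefore at least $(|B|/2)^k$, and~\eqref{eq:corr} gives $\PP(B\text{ large})\le(4\sqrt{rp})^k$. Also $\PP(|B\cap T|\ge k)\le(2rp/\delta)^k$ whenever $|T|\le j_0$. The sum $h$ of these two bounds satisfies $mrh\to0$. In particular, the event $\cG$ that no $B_t$ is large has probability $1-o(1)$.

Write $Y_x=\ind_{\{x\in Y\}}$, and define
\[
 \kappa(T)=\E\Bigl[\ind_{\cG}\prod_{x\in T}(Y_x/\pi-1)\Bigr].
\]

\subsection{Centered moments of growing order}
\begin{lemma}\label{lem:kappa}
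For all large $N$ and all $1\le j\le j_0$,
\[
 \sum_{|T|=j}\pi^j\kappa(T)^2\le8(4e\delta)^j.
\]
\end{lemma}
\begin{proof}
Fix $T$ of size $j$, and put $\eta=\sqrt{\delta j/r}$. Then $\eta\le1$ and $j/\eta\le r/\delta$.

Examine $B_1,\dots,B_m$ in order, maintaining a set $D\subseteq T$ that is initially empty. Call $t$ \emph{heavy} if $B_t$ contains at least $k$ points of the current set $T\setminus D$, and in that case add those points to $D$. The \emph{record} consists of the set $H$ of heavy indices and the sets $B_t$ for $t\in H$. It determines the whole evolution of $D$. From now on $D$ denotes the final set.

Fix a possible record with no large set. This record and $\cG$ both occur exactly when the sets indexed by $H$ take their prescribed values and each remaining $B_t$ satisfies a condition $\mathcal L_t$. That condition says that $B_t$ is not large and contains fewer than $k$ of the points of $T$ still outside $D$ at time $t$. Thus $\PP(\mathcal L_t)\ge1-h$, and $\mathcal L_t$ implies $|B_t\cap T'|<k$, where $T'=T\setminus D$.

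Put $g_t(x)=(p-\ind_{\{x\in B_t\}})/q$, so that $Y_x/\pi=\prod_t(1+g_t(x))$. Each point of $D$ contributes a factor $-1$ to the product defining $\kappa(T)$. The other points contribute
\begin{equation}\label{eq:covers}
 \prod_{x\in T'}(Y_x/\pi-1)=\sum_{V_1\cup\dots\cup V_m=T'}\ \prod_{t=1}^m\prod_{x\in V_t}g_t(x).
\end{equation}
Every term has $\sum_t|V_t|\ge|T'|$. For $t\in H$ and $x\in T'$ we have $g_t(x)=p/q\le2p$. Multiply~\eqref{eq:covers} by $\prod_{t\notin H}\ind_{\mathcal L_t}$ and average over the sets with $t\notin H$. By independence, the result has absolute value at most
\[
 \eta^{|T'|}(1+2p/\eta)^{j|H|}\prod_{t\notin H}\Lambda_t,
 \qquad
 \Lambda_t=\sum_{V\subseteq T'}\eta^{-|V|}\Bigl|\E\,\ind_{\mathcal L_t}\prod_{x\in V}g_t(x)\Bigr|.
\]

Since $\E g_t(x)=0$ and $|g_t|\le1$, the expectation for a singleton $V$ is at most $h$ in absolute value. For larger $V$, use $|g_t(x)|\le\ind_{\{x\in B_t\}}+2p$ and expand. On $\mathcal L_t$, only products of fewer than $k$ indicators remain, so~\eqref{eq:corr} bounds the expectation by $(4p)^{|V|}$. As $4jp/\eta\le1$,
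\[
 \Lambda_t\le1+jh/\eta+(4jp/\eta)^2\le1+hr/\delta+16jrp^2/\delta.
\]
Hence $\prod_t\Lambda_t\le2^j$ by~\eqref{eq:covercond}. Moreover $(1+2p/\eta)^j\le2$ and $|H|\le|D|$. The probability of the prescribed values is at most $(1-h)^{-m}\le2$ times the probability that the record and $\cG$ occur. Summing over records gives
\[
 |\kappa(T)|\le2(2\eta)^j\,\E\bigl[\ind_{\cG}(2/\eta)^{|D|}\bigr].
\]
With $z=4/\eta^2$, Jensen's inequality yields
\begin{equation}\label{eq:kappasq}
 \kappa(T)^2\le4(4\delta j/r)^j\,\E\bigl[\ind_{\cG}z^{|D|}\bigr].
\end{equation}

Now fix an outcome in $\cG$ and vary $T$. The points added to $D$ at time $t$ form a subset of $B_t$ that is empty or has size at least $k$. These disjoint subsets, together with $T'$, determine $T$. Put $y=j/r$, so that $yz=4/\delta$. Then
\begin{align*}
 \sum_{|T|=j}\pi^jz^{|D|}
 &\le y^{-j}(1+y\pi)^{|A|}\prod_{t=1}^m\Bigl(1+\sum_{i\ge k}\frac{(yz\pi|B_t|)^i}{i!}\Bigr)\\
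 &\le(er/j)^j\exp\bigl\{m(4\sqrt{rp}/\delta)^k\bigr\}\le2(er/j)^j.
\end{align*}
Combining this with~\eqref{eq:kappasq} proves the lemma.
\end{proof}

\subsection{Expansion around the product measure}
\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\beta$ be the Bernoulli$(\pi)$ law, and write $\mathbf e_y$ for the point mass at $y$. Let $\|\cdot\|$ denote the total mass of the absolute value of a signed measure. Expand
\[
 \mathbf e_Y=\sum_{T\subseteq A}\sigma_T,\qquad
 \sigma_T=\bigotimes_{x\in T}(\mathbf e_{Y_x}-\beta)\otimes\beta^{A\setminus T}.
\]
The density of $\E[\ind_{\cG}\sigma_T]$ with respect to $\beta^A$, at $(y_x)_{x\in A}$, is
\[
 \kappa(T)\prod_{x\in T}\frac{y_x-\pi}{1-\pi}.
\]
These densities are orthogonal, with squared $L^2$ norms $\kappa(T)^2(\pi/(1-\pi))^{|T|}$. The empty set contributes $\PP(\cG)\beta^A$. By Lemma~\ref{lem:kappa}, the terms with $1\le|T|\le j_0$ sum to a measure of norm $O(\sqrt\delta)$.

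For the remaining terms, put $u=2(|Y|+r)$. Since $\|\mathbf e_{Y_x}-\beta\|=2|Y_x-\pi|$, we have $\sum_{|T|=j}\|\sigma_T\|\le u^j/j!$. If $u\le j_0/2$, the sum of these bounds over $j>j_0$ is at most $(eu/j_0)^{j_0}$. If $u>j_0/2$, subtract the lower terms from $\mathbf e_Y$ to obtain the bound $1+(2u/j_0)^{j_0}e^{j_0/2}$. In both cases,
\begin{equation}\label{eq:tail}
 \Bigl\|\sum_{|T|>j_0}\sigma_T\Bigr\|\le2(4u/j_0)^{j_0}.
\end{equation}

For $|V|=i\le j_0$, Bonferroni's inequality and~\eqref{eq:corr} give
\[
 \PP(V\subseteq Y)\le(1-ip+2i^2p^2)^m\le\pi^ie^{4mi^2p^2}\le(2\pi)^i.
\]
Thus the factorial moments of $|Y|$ up to order $j_0$ are at most those of $\Poi(2r)$. The same holds for ordinary moments, which are nonnegative combinations of factorial moments. Apply $x^{j_0}\le(j_0/(8e))^{j_0}e^{8x}$ after passing to the Poisson variable. For small $\delta$ this gives
\[
 \E u^{j_0}\le(j_0/(8e))^{j_0}\exp(16r+2re^{16})\le(j_0/8)^{j_0}.
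\]
The expectation of~\eqref{eq:tail} is therefore at most $2^{2-1/\delta}$. Altogether, the distance in the theorem is $O(\sqrt\delta)+o(1)$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Geometry of the shorter formula}\label{sec:geometry}
We return to formulas and assume~\eqref{eq:range}. A quantity is \emph{negligible} if it is $O(N^{-b})$ for every fixed $b$. Two assignments form a \emph{central pair} if $|\ip xy|\le K\sqrt N$. A uniform pair fails to be central with negligible probability.

\subsection{Exact identities and shell bounds}
For a clause $C$, put
\begin{equation}\label{eq:g}
 g_C(x)=\frac{p-\ind_{\{x\in C\}}}q=-\frac pq\Bigl(\prod_{\ell=1}^N(1+c_\ell x_\ell)-1\Bigr).
\end{equation}
This function has mean zero and second moment $p/q$ in either argument. For assignments at distance $h$, define
\[
 \xi(x,y)=\E_C\,g_C(x)g_C(y)=\frac{p(\rho(h)-p)}{q^2},\qquad
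 \rho(h)=\frac{\binom{N-h}K}{\binom NK}\le(1-h/N)^K.
\]
On central pairs, $\rho(h)=p(1+O(K^2/\sqrt N))$, so $M_0\xi=o(1)$ uniformly. The dual quantity is
\[
 \gamma(C,C')=\E_x\,g_C(x)g_{C'}(x)=\frac{p^2}{q^2}\Bigl(\prod_\ell(1+c_\ell c'_\ell)-1\Bigr).
\]
Both $\xi$ and $\gamma$ have mean zero and absolute value at most $p/q$. Given the supports, the last product has mean one and second moment $2^I$, where $I=|J\cap J'|$. Since $\E I=K^2/N$ and $\E\binom Ii\le(K^2/N)^i$, interchanging the averages gives
\begin{equation}\label{eq:dual}
 \E\xi^2=\E\gamma^2=(p/q)^4\,\E(2^I-1)=(1+o(1))\,p^4K^2/N.
\end{equation}
In particular $M_0^2\,\E\xi^2\sim v^2N$.

Let $\Ps$ be the law of $F_0$ conditioned on a fixed assignment $x$ being a solution. The expected number of solutions at distance $h$ from $x$ under this law is
\begin{equation}\label{eq:tau}
 \tau(h)=\binom Nh\Bigl(1-\frac{p(1-\rho(h))}q\Bigr)^{M_0}=n2^{-N}\binom Nh(1+\xi)^{M_0}.
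\end{equation}
The next lemma follows the decomposition in~\cite[Lemma~3.2]{LZ}, with the smaller errors needed for a growing mean.

\begin{lemma}[Noncentral shells]\label{lem:shells}
We have $\sum_{h\le K}\tau(h)=O(1)$. The sum of $\tau(h)$ over noncentral distances $h>K$ is negligible.
\end{lemma}
\begin{proof}
By~\eqref{eq:tau}, $\tau(h)\le\binom Nh\exp\{-M_0p(1-e^{-Kh/N})\}$. For $h\le N/K^3$, the exponent is $-Kh\ln2+o(h)$ by~\eqref{eq:sizes}, so $\tau(h)\le(2a)^h/h!$. This gives the first assertion. It also handles $K<h\le N/K^3$, because $K!$ grows faster than every power of $N$.

For $N/K^3<h\le N/K$, the same bound is at most $\exp\{h\ln(eK^3)-\Omega(Kh)\}$. For $N/K<h\le N/10$, it is $e^{-\Omega(N)}$, since $\binom Nh\le e^{0.33N}$ and $(1-e^{-1})\ln2>0.43$.

For $h>N/10$, put $z=1-2h/N$. The second expression in~\eqref{eq:tau} gives
\[
 \tau(h)\le n\exp\{-Nz^2/2+N\rho(h)\}.
\]
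If $z\le1/K$, then $N\rho(h)\le ea$. Otherwise $\rho(h)\le0.9^K\le z^2/4$. Hence $\tau(h)=O(ne^{-K^2/4})$ whenever $|z|>K/\sqrt N$.
\end{proof}

\begin{lemma}[Fluctuations of the count]\label{lem:variance}
Put $W=(p/q)^2\sum_{t<u\le M_0}\ip{c_t}{c_u}$, and let $C$ be a clause independent of $F_0$. Then
\begin{gather}
 \E W^2\sim v^2N/2,\qquad \E(X_0/n-1-W)^2=o(v^2N),\label{eq:projection}\\
 M_0\,\E\Bigl(\frac1n\sum_{x\in\cS_0}g_C(x)\Bigr)^2=O(v^2N).\label{eq:oneclause}
\end{gather}
In particular $X_0/n\to1$ in probability.
\end{lemma}
\begin{proof}
We have $\E(X_0/n)^2=\E_{x,y}(1+\xi)^{M_0}$. By Lemma~\ref{lem:shells}, noncentral pairs contribute $O(1/n)=o(v^2N)$. On central pairs,
\[
 (1+\xi)^{M_0}=1+M_0\xi+(1+o(1))M_0^2\xi^2/2.
\]
Restricting to central pairs changes the first two moments of $\xi$ negligibly. Thus~\eqref{eq:dual} gives $\Var(X_0/n)\sim v^2N/2$, which tends to zero.

The functions $c_{t,\ell}c_{u,\ell}$, for $t<u$ and $\ell\in[N]$, are centered and orthogonal, with squared norm $(K/N)^2$. Also
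\begin{equation}\label{eq:linear}
 \E_C[c\,g_C(x)]=-\frac{pK}{qN}\,x,
\end{equation}
and $X_0/n=\E_x\prod_{t\le M_0}(1+g_{C_t}(x))$. Hence $W$ is the orthogonal projection of $X_0/n$ onto their span. Its variance is $(p/q)^4\binom{M_0}2K^2/N\sim v^2N/2$, which proves~\eqref{eq:projection}.

The left side of~\eqref{eq:oneclause} equals $M_0\,\E_{x,y}[\xi(1+\xi)^{M_0}]$. Since $\E\xi=0$, central pairs contribute $O(M_0^2\E\xi^2)$. Noncentral pairs contribute $O(M_0p/n)=O(Np^4)$.
\end{proof}

\subsection{Components and tuples}
Write $x^S$ for $x$ with the coordinates in $S$ flipped. For $x\in\cS_0$, let $U(x)=\{\ell:x^{\{\ell\}}\in\cS_0\}$. Call $x$ \emph{regular} if the solutions within distance $K$ of $x$ are exactly the points of the face $\{x^S:S\subseteq U(x)\}$, and every other solution forms a central pair with $x$. This face is then the component of $x$. The following is a quantitative form of~\cite[Lemma~4.2]{LZ}.

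\begin{lemma}[Components are cubes]\label{lem:regular}
With $U=U(x)$,
\[
 \Ps(x\text{ is not regular})=O(K^2p),\qquad \Es\bigl[|U|2^{|U|}\bigr]=O(a).
\]
\end{lemma}
\begin{proof}
Under $\Ps$, a clause contains $x^{\{\ell\}}$ with probability $b=pK/(Nq)$, and these events are disjoint for different $\ell$. Since $M_0b=K\ln2+O(K^2/N)$, we have $\Ps(S\subseteq U)\le(2p)^{|S|}$. The identity $|U|2^{|U|}=\sum_{S\subseteq U}2|S|$ gives the second assertion. It also follows that $\Ps(|U|>K)$ is negligible.

Fix $S$ of size $h$, where $2\le h\le K$. For one clause, let $\mathcal U$ be the event that it contains some $x^{\{\ell\}}$ with $\ell\in S$, and let $\mathcal V$ be the event that it contains $x^S$. These events coincide when $|J\cap S|\le1$. Their symmetric difference therefore has probability at most
\[
 \binom h2\frac{K^2}{N^2}\,\frac{(h+1)p}q\le\vartheta_h:=\frac{2h^3pK^2}{N^2}.
\]
If exactly one of $S\subseteq U$ and $x^S\in\cS_0$ holds, then some clause lies in $\mathcal U\mathbin\triangle\mathcal V$ and none lies in $\mathcal U\cap\mathcal V$. This has probability at most
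\[
 M_0\vartheta_h(1-hb+\vartheta_h)^{M_0-1}=O(h^3K^2p^h/N),
\]
uniformly in $h\le K$. Summing over $S$ gives $O(a^2K^2/N)=O(K^2p)$. Lemma~\ref{lem:shells} excludes noncentral solutions beyond distance $K$, except with negligible probability.
\end{proof}

\begin{lemma}[Correlations of fixed order]\label{lem:tuples}
Fix $k$. With high probability, every set $V\subseteq\cS_0$ of at most $k$ pairwise central assignments satisfies $\PP_C(V\subseteq C)\le(2p)^{|V|}$.
\end{lemma}
\begin{proof}
Let $|V|=i$ with $2\le i\le k$. If the points of $V$ all agree on at most $2^{1-i}(1+1/K)N$ coordinates, then $\PP_C(V\subseteq C)\le ep^i\le(2p)^i$. By Hoeffding's inequality, only a fraction $e^{-\Omega(N/K^2)}$ of all $i$-tuples agree on more coordinates. For a pairwise central tuple, Bonferroni's inequality gives
\[
 \PP(V\subseteq\cS_0)\le(1-ip+i^2p^2)^{M_0}=O(q^{iM_0}),
\]
because $M_0p^2=O(1)$. The expected number of exceptions is thus at most $O(n^i)e^{-\Omega(N/K^2)}=o(1)$.
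\end{proof}

\subsection{Independent survival}
We allow an additional thinning of $\cS$. It will let us treat large means by reducing them to the critical scale.

\begin{proposition}\label{prop:survival}
Fix $\delta>0$. If $1/r=O(1)$ and $r\le\min\{\lambda,2^KN^{-\delta}\}$, then
\[
 \TV\bigl((F_0,\cS^{[r/\lambda]}),(F_0,\cS_0^{[r/n]})\bigr)\to0.
\]
\end{proposition}
\begin{proof}
Mark each assignment independently with probability $r/\lambda$. We realize $\cS^{[r/\lambda]}$ by retaining the components whose lexicographically first point is marked. Let $A$ consist of the marked regular points of $\cS_0$ that are first in their component of $\cS_0$, and put $Y=A\cap\cS$.

Condition on $x\in\cS$. Then $F_0$ has law $\Ps$, and each of the last $m$ clauses is uniform among those avoiding $x$. Such a clause meets the face $\{x^S:S\subseteq U(x)\}$ only if its support meets $U(x)$. Given $F_0$, it therefore meets this face with probability at most $(K|U(x)|/N)\,2^{|U(x)|}p/q$. Call $x$ bad if it is irregular or if its face is met by one of these clauses. By Lemma~\ref{lem:regular}, the expected number of bad marked points of $\cS$ is
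\[
 r\cdot O(K^2p+mpKa/N)=O(rK^2p)=o(1).
\]
When there are none, every marked point of $\cS$ has the same component in $\cS$ and in $\cS_0$. Consequently $\cS^{[r/\lambda]}$ is the union of the components of $\cS_0$ that meet $Y$.

Now condition on $F_0$ and the marks, and put $B_t=A\cap C_{M_0+t}$. The points of $A$ are pairwise central, so~\eqref{eq:corr} holds with high probability for any fixed $k$, by Lemma~\ref{lem:tuples}. Since $\E\,\pi|A|\le r$, we also have $\pi|A|\le Kr$ with high probability. With $Kr$ in place of $r$, both conditions in~\eqref{eq:covercond} hold for a sufficiently large constant $k$. Indeed, $rp\le N^{-\delta}$, $mp=O(K)$, and $mr\le N^{O(1)}$.

Theorem~\ref{thm:cover} applies along every sequence of such conditionings, and hence uniformly over them. We may therefore replace $Y$ by an independent $\pi$-thinning of $A$ at cost $o(1)$. Each component with a regular first point is then retained independently with probability $\pi r/\lambda=r/n$. The expected number of other components in $\cS_0^{[r/n]}$ is $O(rK^2p)=o(1)$.
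\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:survival}]
The first assertion is Proposition~\ref{prop:survival} with $r=\lambda$.

For the second, Lemma~\ref{lem:shells} shows that with high probability no two points of $\cS_0$ are at distance $K+1$. All components then have diameter at most $K$. The sum of their squared sizes is at most the number of ordered pairs within distance $K$, which has expectation $O(n)$. Since $X_0/n\to1$, the Cauchy--Schwarz inequality gives at least $n/K$ components with high probability.

Given such an $F_0$, each value of $\cS_0^{[\pi]}$ has probability at most $(1-\pi)^{n/K}\le e^{-\lambda/K}$. The set $\cS$, however, has at most $(2N)^{Km}=\exp\{O(2^K\log^3N)\}$ possible values. If $\lambda\ge2^KN^\delta$, these values have total probability $o(1)$ under the thinning.
\end{proof}

\section{Sampling and planting many solutions}\label{sec:plant}
Throughout this section, $r$ satisfies
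\begin{equation}\label{eq:r}
 1/r=O(1),\qquad r\le\lambda,\qquad s_N:=rv\sqrt{N/2}\longrightarrow s\in[0,\infty).
\end{equation}
Thus $rp=O(1/(K\sqrt N))$. Put $\varepsilon=r/n$.

\subsection{The likelihood ratio}
We define two laws for $F_0$ together with a list $T=(x^1,\dots,x^L)$ of assignments. Under the \emph{sampling law} $\QQ$, first draw $F_0$. Then take $L\sim\Poi(\varepsilon X_0)$ independent uniform points of $\cS_0$. Under the \emph{planted law} $\QQ_0$, first take $L\sim\Poi(r)$ independent uniform assignments. Then draw $F_0$ conditionally on $T\subseteq\cS_0$, or arbitrarily if this event is impossible.

Define
\[
 \varphi(T)=\E_C\prod_{i=1}^L(1+g_C(x^i))=q^{-L}\,\PP_C(C\text{ avoids }T).
\]
Since $r2^{-N}=\varepsilon q^{M_0}$, comparing the probabilities of a pair $(F_0,T)$ gives
\begin{equation}\label{eq:ratio}
 \frac{d\QQ}{d\QQ_0}=\varphi(T)^{M_0}\exp\{-r(X_0/n-1)\}.
\end{equation}

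\begin{lemma}[Contiguity]\label{lem:contiguity}
If $\QQ_0(E_N)\to0$, then $\QQ(E_N)\to0$. If $s=0$, then $\TV(\QQ,\QQ_0)\to0$.
\end{lemma}
\begin{proof}
Let $\QQ'$ be $\QQ$ conditioned on $X_0\le2n$, an event of probability $1-o(1)$. Put $Z_C=\varepsilon\sum_{x\in\cS_0}g_C(x)$. Then $\E_CZ_C=0$, and $Z_C\le4rp\le1$ on this event. The generating functional of a Poisson process gives
\[
 \E_{\QQ}[\ln\varphi(T)\mid F_0]\le\E_{\QQ}[\varphi(T)\mid F_0]-1=\E_Ce^{Z_C}-1\le\E_CZ_C^2.
\]
By~\eqref{eq:ratio} and Lemma~\ref{lem:variance}, the relative entropy satisfies
\[
 D(\QQ'\,\|\,\QQ_0)=O(s_N^2+s_N)+o(1).
\]
The first assertion follows from $\QQ'(E)\ln(1/\QQ_0(E))\le D(\QQ'\,\|\,\QQ_0)+\ln2$. The second follows from Pinsker's inequality.
\end{proof}

\subsection{Joint independence of the free directions}
Write $\bU=(U(x^1),\dots,U(x^L))$. Let $\QQ_1$ be the law of a pair $(T,\bU)$ in which $T$ is distributed as under $\QQ_0$, but each of the $L$ sets contains each coordinate independently with probability $p$.

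We use the following process form of the Stein--Chen bound~\cite[Chapter~10]{BHJ}. Let $I_\alpha$ be indicators with means $p_\alpha$. For each $\alpha$, let $(I^\alpha_\beta)_\beta$ be coupled to $(I_\beta)_\beta$ and have its law given $I_\alpha=1$. Then the total variation distance from $(I_\alpha)_\alpha$ to independent $\Poi(p_\alpha)$ variables is at most
\begin{equation}\label{eq:stein}
 \sum_\alpha p_\alpha\Bigl(p_\alpha+\sum_{\beta\ne\alpha}\PP(I^\alpha_\beta\ne I_\beta)\Bigr).
\end{equation}

\begin{lemma}\label{lem:marks}
The law of $(T,\bU)$ under $\QQ_0$ is at total variation distance $o(1)$ from $\QQ_1$.
\end{lemma}
\begin{proof}
With high probability, $Lp\le N^{-1/2}$ and $T$ is pairwise central. Condition on such a list. The clauses are independent and uniform among those avoiding $T$. For $\alpha=(i,\ell)$, let $E_\alpha$ be the event that such a clause contains the neighbor of $x^i$ in direction $\ell$. Write $b_\alpha=\PP(E_\alpha)$ and $b_{\alpha\beta}=\PP(E_\alpha\cap E_\beta)$.

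An unrestricted clause contains this neighbor and avoids $x^i$ with probability $pK/N$. Given that event, $J\setminus\{\ell\}$ is a uniform set of $K-1$ other coordinates, on which $c$ agrees with $x^i$. For $j\ne i$, this set contains no disagreement between $x^i$ and $x^j$ with probability $O(p)$. It contains at most one disagreement with probability $O(Kp)$. Events with the same index $i$ are disjoint. Therefore
\begin{equation}\label{eq:balpha}
 b_\alpha=\frac{pK}N(1+O(Lp)),\qquad
 \sum_{\beta\ne\alpha}b_{\alpha\beta}=O(LK^2p^2/N).
\end{equation}
Let $I_\alpha$ indicate that no clause lies in $E_\alpha$, that is, $\ell\in U(x^i)$. Its mean is
\[
 p_\alpha=(1-b_\alpha)^{M_0}=p\bigl(1+O(K/\sqrt N)\bigr).
\]

To condition on $I_\alpha=1$, resample every clause in $E_\alpha$ from the complement of $E_\alpha$. If $I_\beta$ changes from one to zero, a resampled clause has landed in $E_\beta$ and no original clause was there. This has probability at most
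\[
 2M_0b_\alpha b_\beta(1-b_\beta)^{M_0-1}=O(K^2p^2/N).
\]
A change from zero to one requires a clause in $E_\alpha\cap E_\beta$ and none in $E_\beta\setminus E_\alpha$. As $M_0b_{\alpha\beta}=o(1)$, this has probability at most
\[
 M_0b_{\alpha\beta}(1-b_\beta+b_{\alpha\beta})^{M_0-1}=O(M_0b_{\alpha\beta}\,p).
\]
The sum of either bound over $\beta$ is $O(LK^2p^2)$. Thus~\eqref{eq:stein} is $O(L^2NK^2p^3)=O(K^2p)=o(1)$.

The Hellinger affinity between independent Poisson families with means $p_\alpha$ and $p$ is $\exp\{-\frac12\sum_\alpha(\sqrt{p_\alpha}-\sqrt p)^2\}$. The sum here is $O(LpK^2)=o(1)$. Finally, replacing $\Poi(p)$ variables by Bernoulli$(p)$ variables costs at most $LNp^2=o(1)$.
\end{proof}

\subsection{Two quadratic statistics}
Put
\[
 \Gamma=v\sum_{i<j\le L}\ip{x^i}{x^j},\qquad G=rW.
\]

\begin{lemma}\label{lem:gauss}
Suppose $s>0$. Under $\QQ_0$, the variable $\Gamma$ is tight and $M_0\ln\varphi(T)-\Gamma\to0$ in probability. Moreover, the conditional law of $G$ given $(T,\bU)$ converges weakly in probability to $\cN(s^2,s^2)$.
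\end{lemma}
\begin{proof}
Here $r\to\infty$, so we may condition on $L=(1+o(1))r$. We have $\E\varphi=1$ and $\E\varphi^2=\E(1+\gamma)^L$. Since $L|\gamma|=o(1)$ uniformly,~\eqref{eq:dual} gives
\[
 \Var(M_0\varphi)=(1+o(1))\binom L2v^2N\longrightarrow s^2.
\]
By~\eqref{eq:g}, the Fourier coefficient of $x^i_\ell x^j_\ell$ in $M_0\varphi$ is $M_0(p/q)^2K/N\sim v$. These terms account for all but $o(1)$ of the variance. Hence $M_0(\varphi-1)-\Gamma\to0$ in conditional mean square. This proves the first assertions and shows that $\varphi\to1$ in probability.

Let $\mu_T$ be the mean of $c$ for a uniform clause avoiding $T$. By~\eqref{eq:linear},
\[
 \varphi(T)\mu_T=\E_C\Bigl[c\prod_i(1+g_C(x^i))\Bigr]=-\frac{pK}{qN}\sum_ix^i+\mu^*,
\]
where $\mu^*$ collects the terms involving at least two assignments. These terms are orthogonal, so
\[
 \E|\mu^*|^2=\E\bigl[\ip c{c'}\bigl((1+\gamma)^L-1-L\gamma\bigr)\bigr]=O(K^3L^2p^4/N).
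\]
This is of smaller order than $(pK/N)^2LN$, and $|\sum_ix^i|^2/(LN)\to1$ in probability. Put $\theta=rp^2/q^2$. We obtain
\begin{equation}\label{eq:mean}
 \theta M_0=O(\sqrt N/K),\qquad \theta M_0^2|\mu_T|^2\to2s^2\quad\text{in probability}.
\end{equation}
Condition on a sequence of pairwise central lists along which this limit holds.

Call a clause \emph{relevant} if it contains a neighbor of a point of $T$. By~\eqref{eq:balpha}, this has probability $O(LKp)=O(N^{-1/2})$. Reveal the relevant slots and their clauses; this information determines $\bU$. Write $c_t=\tilde c_t+\zeta_t$, where $\tilde c_t$ is the conditional mean. Given $T$, the vectors $\tilde c_t$ are independent and identically distributed, with mean $\mu_T$. After the revelation, $\zeta_t=0$ in relevant slots. In the other slots, the $\zeta_t$ are independent, identically distributed and centered, with a covariance matrix $\Sigma$.

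An unrestricted clause has $\E cc^{\mathsf T}=(K/N)\mathrm{Id}$. Conditioning on an event of probability $1-o(1)$ leaves this matrix with operator norm at most $(1+o(1))K/N$. In particular, the mean of an irrelevant clause has squared length at most $2K/N$. With $\tilde\Sigma=\E\tilde c_t\tilde c_t^{\mathsf T}$, it follows that
\[
 \|\Sigma\|,\|\tilde\Sigma\|\le(1+o(1))K/N,\qquad
 \tr\Sigma\sim K,\qquad \tr\tilde\Sigma=O(K/\sqrt N).
\]
Now decompose
\[
 G=\theta\sum_{t<u}\ip{\tilde c_t}{\tilde c_u}+\theta\sum_{t\ne u}\ip{\zeta_t}{\tilde c_u}+\theta\sum_{t<u}\ip{\zeta_t}{\zeta_u}.
\]
Given $T$, the first term has mean tending to $s^2$, and the second has mean zero. By~\eqref{eq:mean}, each has variance
\[
 O\Bigl(\theta^2\frac KN\bigl(M_0^2\tr\tilde\Sigma+M_0^3|\mu_T|^2\bigr)\Bigr)=O(N^{-1/2}).
\]

For the third term we use Hall's theorem~\cite[Theorem~1]{Hall}. Let $H$ be a symmetric kernel on $M'\to\infty$ independent copies of $\zeta$, with $\E[H(\zeta,\zeta')\mid\zeta]=0$. Put $H_2(y,z)=\E H(\zeta,y)H(\zeta,z)$. If
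\[
 \frac{\E H_2^2+\E H^4/M'}{(\E H^2)^2}\to0,
\]
then the sum of $H$ over pairs is asymptotically normal with mean zero and variance $M'^2\E H^2/2$.

Take $H=\ip\zeta{\zeta'}$. The number of irrelevant slots is $M'=(1-o(1))M_0$ with high probability. The bounds on $\Sigma$ give $\E H^2=\tr\Sigma^2\sim K^2/N$ and $\E H_2^2=\tr\Sigma^4=O(K^4/N^3)$. Also $|H|\le4K$. The ratio is therefore $O(1/N+N/M_0)=o(1)$, and the limiting variance is $\lim\theta^2M_0^2K^2/(2N)=s^2$. Averaging over the revealed information, given $(T,\bU)$, completes the proof.
\end{proof}

\section{The two total variation thresholds}\label{sec:thresholds}
\subsection{Passing from sampled points to cubes}
\begin{proposition}\label{prop:profile}
Assume~\eqref{eq:range} and~\eqref{eq:r}, and suppose $a\to a_\infty$. With $s'=se^{-a_\infty/2}$,
\[
 \TV(\cS^{[r/\lambda]},\cC_r)\longrightarrow2\Phi(s'/2)-1.
\]
\end{proposition}
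\begin{proof}
Given a list $T$ and sets $\bU=(U_1,\dots,U_L)$, keep each index $i$ independently with probability $2^{-|U_i|}$. Call the union of the faces $\{(x^i)^S:S\subseteq U_i\}$ over kept indices the \emph{output}. Under $\QQ_1$, the output has exactly the law of $\cC_r$.

Under $\QQ$, the expected number of irregular points in $T$ is $O(rK^2p)=o(1)$. Up to this error, each sample is kept with probability equal to the reciprocal of its component size, and it contributes its component. Each component is then selected independently with probability $1-e^{-\varepsilon}$. Since $n\varepsilon^2\to0$, the output is within $o(1)$ of $\cS_0^{[\varepsilon]}$. By Proposition~\ref{prop:survival}, it is also within $o(1)$ of $\cS^{[r/\lambda]}$. It remains to compare the output laws $P$ under $\QQ$ and $P_1$ under $\QQ_1$.

If $s=0$, Lemmas~\ref{lem:contiguity} and~\ref{lem:marks} finish the proof. Suppose $s>0$.

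We first determine how much of $\Gamma$ is visible in the output under $\QQ_1$. Condition on $L$, $\bU$, and the kept indices. The entries $x^i_\ell$ remain independent uniform signs. Call an entry visible if $i$ is kept and $\ell\notin U_i$. Let $u_\ell$ be the number of visible entries in coordinate $\ell$, let $y_\ell$ be their sum, and put
\[
 \Gamma'=\frac v2\sum_{\ell=1}^N(y_\ell^2-u_\ell).
\]
This is the conditional mean of $\Gamma$ given the visible entries. It is a function of the output whenever the kept faces are its components, which holds with high probability.

In probability, $L/r\to1$ and the number of kept indices divided by $r$ tends to $e^{-a_\infty/2}$. Also $\E\sum_i|U_i|=O(r)$. Hence the conditional variances of $\Gamma$ and $\Gamma'$ satisfy
\[
 v^2N\binom L2\to s^2,\qquad v^2\sum_\ell\binom{u_\ell}2\to s'^2
\]
in probability. Different coordinates contribute independently to $(\Gamma,\Gamma')$. Each contribution is a quadratic polynomial in uniform signs with variance $O(1/N)$, and thus has fourth moment $O(N^{-2})$. Lyapunov's theorem gives $\Gamma'\Rightarrow\cN(0,s'^2)$.

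Now condition on the visible entries as well. The contributions to $\Gamma-\Gamma'$ are still independent and centered. Their conditional fourth moments have total expectation $O(1/N)$. Their conditional variances are independent across coordinates and have second moments $O(N^{-2})$, so these variances sum to $s^2-s'^2+o(1)$ in probability. The conditional law of $\Gamma-\Gamma'$ therefore converges in probability to that of $Z\sim\cN(0,s^2-s'^2)$.

Fix $R>0$, and put $\chi(y)=\min\{1,(R+1-|y|)_+\}$. Under $\QQ$, the formula has its original law. Thus Lemma~\ref{lem:variance} shows that $G$ is tight and that $r(X_0/n-1)-G\to0$ in probability. By Lemmas~\ref{lem:contiguity} and~\ref{lem:gauss}, $\Gamma$ is also tight under $\QQ$, and $M_0\ln\varphi-\Gamma\to0$ in $\QQ$-probability. Equation~\eqref{eq:ratio} now gives the inequality of measures
\begin{equation}\label{eq:domination}
 \QQ\le e^{\Gamma}\chi(\Gamma)\,e^{-G}\chi(G)\,\QQ_0+\nu,
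\end{equation}
where $\nu$ has mass at most $\eta_R+o(1)$ and $\eta_R\to0$ as $R\to\infty$.

The density in~\eqref{eq:domination} is bounded. We pass to the output in three steps, each adding $o(1)$ to the mass of the remainder. First average over $F_0$ given $(T,\bU)$. By Lemma~\ref{lem:gauss}, the conditional mean of $e^{-G}\chi(G)$ converges in probability to a constant at most $e^{-s^2/2}$. Next replace $\QQ_0$ by $\QQ_1$, using Lemma~\ref{lem:marks}. Finally average over the invisible entries. We obtain
\[
 P\le f_R(\Gamma')P_1+\nu',\qquad
 f_R(y)=\E\bigl[e^{y+Z-s^2/2}\chi(y+Z)\bigr],
\]
where $\nu'$ has mass at most $\eta_R+o(1)$.

Each $f_R$ is bounded and continuous, and $f_R(y)\uparrow e^{y-s'^2/2}$ as $R\to\infty$. Since $\Gamma'\Rightarrow Z'\sim\cN(0,s'^2)$, the measure $f_R(\Gamma')P_1$ has mass at most $1+o(1)$. As $P$ is a probability measure, it follows that
\[
 \|P-f_R(\Gamma')P_1\|\le2\eta_R+o(1).
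\]
Letting $N\to\infty$ and then $R\to\infty$ yields
\[
 \TV(P,P_1)\longrightarrow\tfrac12\E\bigl|e^{Z'-s'^2/2}-1\bigr|=2\Phi(s'/2)-1.\qedhere
\]
\end{proof}

\subsection{Completion of the criteria}
\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
It suffices to consider subsequences along which $a$ converges and $\omega$ converges in $[0,\infty]$. If the latter limit is finite, apply Proposition~\ref{prop:profile} with $r=\lambda$.

Otherwise, fix $s>0$ and choose $r$ with $rv\sqrt{N/2}=s$. Then $r\le\lambda$ eventually. With high probability the faces of $\cC_\lambda$ are its components, so $\TV(\cC_\lambda^{[r/\lambda]},\cC_r)\to0$. Applying the same thinning to two laws cannot increase their distance. Hence
\[
 \liminf\TV(\cS,\cC_\lambda)\ge2\Phi(se^{-a_\infty/2}/2)-1.
\]
The right side tends to one as $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
The set $\cI_\lambda$ contains an adjacent pair with probability at most $\lambda^2N2^{-N}=o(1)$. It is also within $o(1)$ of a set of $\Poi(\lambda)$ independent uniform points. The numbers of faces of the various dimensions $d$ in $\cC_\lambda$ are independent Poisson variables with means
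\begin{equation}\label{eq:dimensions}
 \lambda\binom Nd(p/2)^dq^{N-d}.
\end{equation}

If $\lambda a=O(1)$, then $\omega=O(K/\sqrt N)$, and Theorem~\ref{thm:cubes} allows us to replace $\cS$ by $\cC_\lambda$. When $\lambda a\to0$, the mean in~\eqref{eq:dimensions} is $\lambda-o(1)$ for $d=0$, and the other means sum to $o(1)$. This proves sufficiency.

Suppose next that $\lambda\to\infty$ and $\lambda a\to b<\infty$. The mean for $d=1$ tends to $b/2$, and the means for $d\ge2$ sum to $o(1)$. The mean for $d=0$ is $\lambda-O(1)$, and the corresponding Poisson law is within $o(1)$ of $\Poi(\lambda)$. The distance therefore tends to the probability of having an edge, which is $1-e^{-b/2}$.

In general, take $r=\min\{\lambda,2^KN^{-3/4}\}$. Then~\eqref{eq:r} holds with $s=0$, so $\cS^{[r/\lambda]}$ is within $o(1)$ of $\cC_r$. By~\eqref{eq:dimensions}, the set $\cS$ contains an adjacent pair with probability at least
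\[
 1-\exp\bigl\{-\Omega(\min\{\lambda a,N^{1/4}\})\bigr\}-o(1).
\]
This proves necessity. It also shows that the distance tends to one when $\lambda a\to\infty$. Passing to subsequences gives the stated formula.
\end{proof}

\section{Discussion}
\subsection{Counts and sets}
Theorem~\ref{thm:points} shows that the width criterion $a\to0$ of~\cite{LZ} is, at logarithmic width, the bounded-mean case of a criterion for the whole solution set. For example, if $K=3\log_2N+O(1)$, the solutions look like independent points when $\lambda=o(N^2)$. They look like independent cubes when $\lambda=o(N^{5/2}/\log N)$. In the first range, no test distinguishes the solutions from random points with a nonvanishing advantage, even with unlimited computation.

Statements about counts follow by applying a function to both sets. If $\lambda$ and $a$ converge to finite limits, denoted by the same letters, then Theorem~\ref{thm:cubes} and~\eqref{eq:dimensions} give
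\[
 |\cS|\Rightarrow\sum_{d\ge0}2^dP_d,\qquad
 P_d\sim\Poi\bigl(\lambda e^{-a}(a/2)^d/d!\bigr)\ \text{independent}.
\]
This is the boundary law asked for in~\cite{LZ}.

\subsection{Remaining ranges}
The restriction $K=O(\log N)$ lets us apply Theorem~\ref{thm:cover} with a fixed correlation order $k$. We have not proved the criteria for larger widths, where this order would have to grow.

Between the second and third thresholds, Theorem~\ref{thm:survival} describes $\cS$ only in terms of the shorter formula. The statistic $\Gamma$ suggests comparing $\cS$ with cubes drawn from a product measure having a hidden random bias. How far such a description extends is open, as is the logarithmic correction to the third threshold.

\section{Conclusion}
At logarithmic widths $K\ge\log_2N-O(1)$, solution independence extends from the count to the entire set, and from bounded means to a range that can be determined exactly. Adjacent solutions are the first detectable dependence, at $\lambda\asymp2^K/N$. Once they are included in the reference model as subcubes, no further dependence is detectable until a common bias appears at $\lambda\asymp2^K/(K\sqrt N)$. The last clauses continue to select components independently almost up to the limit imposed by their entropy.

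\end{document}
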